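# The Price of Buyer Privacy in Data Acquisition via Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data acquisition buys the training points that best suit a buyer's test queries, so the purchases can reveal the queries. We ask how much prediction variance a buyer must accept to keep them $(\varepsilon,\delta)$-differentially private. We study the continuous V-optimal design problem with $n$ points in large dimension $d$ and $m$ queries, each scaled to be equally hard on its own. Let $\varepsilon\le1$ and $\delta\le\varepsilon/50$. In **every** market spanning $\mathbb R^d$, every private method loses a factor $1+\Omega(\min\{d,d/\sqrt{\varepsilon m}\})$ on some batch of queries. An efficient, purely private algorithm matches this factor up to $O(\sqrt{\log n})$. For $n\ge d^{3/2}$ and $\delta\le(\varepsilon/d)^2$, we also determine the logarithms. The number of queries needed to guarantee a fixed constant factor in all markets is $\Theta\big(d^2\sqrt{\Lambda\min\{\Lambda,\log(\varepsilon/\delta)\}}/\varepsilon\big)$, where $\Lambda=\min\{d,\log n\}$.

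## 1 Introduction

A data market is most useful when a buyer can pay for only the data that bear on the buyer's own question. Lu et al. [1] formalize this as V-optimal experimental design. Their method, DAVED, takes unlabeled test queries and selects seller data to minimize prediction variance on them. Under a curvature assumption, its optimization error is $O(\log t/t)$ after $t$ steps.

Their motivating buyer is a patient with a chest X-ray. Such a query is sensitive, and they name differential privacy as a direction for improving DAVED. Three features make that improvement difficult:

- Encrypting the computation is not enough, because sellers learn what was bought when they are paid.
- The objective is unbounded. A query in a neglected direction can have infinite variance.
- Targeting helps most when there are few queries, and [1] recommends batches of one to eight. Privacy is easiest when there are many.

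We determine how far adaptive acquisition can be taken under buyer privacy. In the model of Section 3, for large $d$ and $\varepsilon\le1$, our contributions are:

1. A lower bound that holds in every market when $\delta\le\varepsilon/50$ (Theorem 1). With a bounded number of queries, the worst-case loss is of order $d$, as it is for a buyer who ignores the queries.
2. Stronger lower bounds for $n\ge d^{3/2}$. One holds for the normalized Gaussian markets used in [1] (Theorem 2). The other captures the dependence on $\delta\le\varepsilon/d^2$ (Theorem 3).
3. Private algorithms (Theorem 4). For $n\ge d^{3/2}$ and $\delta\le(\varepsilon/d)^2$, they show that our bound on the number of queries is tight up to a constant (Corollary 5).

## 2 Private Acquisition versus Private Estimation

The design objective depends on the queries only through their second-moment matrix, whose private estimation is well understood [2, 3, 4]. Estimation lower bounds do not settle our problem, however. A purchase need not determine that matrix, and it is judged by a multiplicative error in an inverse matrix. A small group of queries can be negligible for estimation and still determine how half the budget should be spent.

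*Illustrative example:* Let the market be $e_1,\dots,e_d$. Suppose $s\approx\sqrt m\ll d$ queries are distinct secret basis vectors and the others equal $e_1$. Spending half the budget on $e_1$ and half on the secret vectors gives average variance at most about $4$. With $\varepsilon\approx1$, a private purchase cannot single out the secret vectors. Each then has variance of order $d$, so the average is of order $d/\sqrt m$. Theorem 1 shows that every market has this weakness.

The closest work that we know concerns other objectives. Bassily, Mohri and Suresh [5] privately reweight public data toward an unlabeled private target by minimizing discrepancy. A recent paper [6] protects a buyer's validation set in data valuation through a private histogram. Without privacy, rounding of designs is treated in [7] and greedy selection in [8]. We know of no earlier lower bound for V-optimal design with private queries.

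## 3 Setup and Limitations of Private Methods

**Description of the setting.** A *market* is a public list $X=(x_1,\dots,x_n)$ spanning $\mathbb R^d$, where $d\ge2$. We absorb prices by dividing each feature vector by the square root of its price.

1. The buyer holds queries $Q=(q_1,\dots,q_m)$.
2. A randomized mechanism $\mathcal A$ outputs a *design* $w$ in the simplex $\Delta^n$. Here $w_j$ is the share of the budget spent on item $j$.
3. The design becomes public. The buyer's predictions do not.

This is the continuous relaxation used in [1]. It describes large budgets when items can be bought repeatedly. For $v\in\mathbb R_+^n$ and positive semidefinite $M$, put

$$
M(v)=\sum_jv_jx_jx_j^\top,\qquad \ell(M,q)=\sup_u\{2\langle u,q\rangle-u^\top Mu\}. \tag{1}
$$

Thus $\ell(M,q)=q^\top M^\dagger q$ if $q$ is in the range of $M$, and it is infinite otherwise. The objective and its optimum are

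$$
\mathcal L(w;Q)=\frac1m\sum_i\ell(M(w),q_i),\qquad \mathrm{OPT}(Q)=\min_w\mathcal L(w;Q).
$$

Write $\ell^*(q)=\min_w\ell(M(w),q)$. We assume that queries are **normalized** so that $\ell^*(q_i)=1$. Each query's variance is then measured against the best it could get from the whole budget, and $\mathrm{OPT}(Q)\ge1$. Allowing other queries would preserve our lower bounds, but our upper bounds need the normalization.

**The price of privacy.** A mechanism is $(\varepsilon,\delta)$-private if

$$
\Pr[\mathcal A(Q)\in E]\le e^\varepsilon\Pr[\mathcal A(Q')\in E]+\delta
$$

for all events $E$ and all $Q,Q'$ that differ in one query. Taking the infimum over such mechanisms, define

$$
R=R(X,m,\varepsilon,\delta)=\inf_{\mathcal A}\sup_Q\frac{\mathbb E\,\mathcal L(\mathcal A(Q);Q)}{\mathrm{OPT}(Q)}.
$$

Variance is inversely proportional to budget, so $R$ is also the budget multiplier needed to offset privacy. Appendix E shows that lower bounds on $R$ apply to actual prediction error, even for label-adaptive purchases and nonlinear predictors.

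The Kiefer–Wolfowitz theorem [9] gives a design $\pi$ with $x_j^\top M(\pi)^{-1}x_j\le d$ for all $j$. Our definitions are invariant under invertible linear maps, so we may put the market in *standard position*:

$$
M(\pi)=I/d,\qquad \|x_j\|\le1. \tag{2}
$$

Taking traces shows that $\pi$ is supported on unit vectors.

Whenever all $\|x_j\|\le1$, we have $\operatorname{tr}M(w)\le1$ and hence $\ell^*(q)\ge\|q\|^2$. Normalized queries then have norm at most one, and unit vectors in $X$ are normalized queries. Always buying $\pi$ shows that $R\le d$.

Throughout, $0<\varepsilon\le1$, and $c,C,d_0$ are positive absolute constants. We write

$$
\Lambda=\min\{d,\log n\},\qquad \lambda=\min\{\Lambda,\log(\varepsilon/\delta)\},
$$

with $\lambda=\Lambda$ when $\delta=0$.

**No market makes privacy cheap.** Our first result does not depend on what the sellers offer or charge.

> **Theorem 1.** Let $d\ge d_0$ and $\delta\le\varepsilon/50$. Every market satisfies
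> $$R-1\ge c\min\Big\{d,\frac d{\sqrt{\varepsilon m}}\Big\}.$$
> For the market $e_1,\dots,e_d$, this is tight up to a constant, even when $\delta=0$.

Running more optimization steps or raising the budget therefore cannot bring the ratio of a private DAVED down to one. The normalized Gaussian markets of [1] are harder still.

> **Theorem 2.** Let $d\ge d_0$, $n\ge d^{3/2}$ and $\delta\le\varepsilon/50$. Draw the $x_j$ independently and uniformly from the unit sphere. With probability at least $1-e^{-cd}$,
> $$R-1\ge c\min\Big\{d,\ d\sqrt{\frac{\lambda}{\varepsilon m}}\Big\}.$$

When $\log(\varepsilon/\delta)$ is much smaller than $\Lambda$, hiding subspaces instead of points gives more.

> **Theorem 3.** Let $d\ge d_0$, $n\ge d^{3/2}$ and $\delta\le\varepsilon/d^2$. Put $\Gamma=d(\Lambda\lambda)^{1/4}/\sqrt{\varepsilon m}$. Some $n$-point market satisfies
> $$R-1\ge c\min\{d,\Gamma,\Gamma^{4/5}\}.$$

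## 4 Matching Methods and Implementations

We work in standard position.

**Step 1: Covering every direction.** For $s>0$ and a design $u$, buy

$$
w(u)=\frac{d\pi+su}{d+s},\qquad\text{so that}\qquad M(w(u))=\frac{I+M(su)}{d+s}. \tag{3}
$$

The share spent on $\pi$ bounds every query's variance. Only $u$ depends on the queries.

**Step 2: Sending one noisy message.** Let $\Sigma=\frac1m\sum_iq_iq_i^\top$. As in [2], the buyer publishes

$$
\widehat\Sigma=\Sigma+\sigma_0G,\qquad \sigma_0=\frac{6\sqrt{\log(2/\delta)}}{\varepsilon m},
$$

where $G$ has independent standard Gaussian entries. The platform chooses $u$ to minimize $\operatorname{tr}[\widehat\Sigma(I+M(su))^{-1}]$.

The noise has operator norm of order $\sigma_0\sqrt d$, but its effect can be much smaller. The matrix $I-(I+M(su))^{-1}$ is an average of projections onto spans of market points, and there are at most $n^r$ such spans of dimension $r$. This replaces $\sqrt d$ by $\sqrt\Lambda$.

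**Step 3: Efficient selection with pure privacy.** The problem in Step 2 need not be convex. Algorithm 1 instead uses rank-one updates like those of DAVED. It applies the repeated exponential mechanism of Gupta et al. [10] with the subsampling argument of Ghazi et al. [11]. The buyer or a trusted platform runs it and publishes only the selected indices.

**Algorithm 1: Private greedy acquisition**

1. Set $s=\min\{d,\lfloor\sqrt{\varepsilon m/\log n}\rfloor\}$ and $W_0=I$.
2. Form $\mathcal I\subseteq[m]$ by keeping each index independently with probability $\varepsilon/3$.
3. For $t=0,\dots,s-1$, draw $j_t$ with probability proportional to $2^{G_t(j)}$, where
$$G_t(j)=\sum_{i\in\mathcal I}\frac{(q_i^\top W_t^{-1}x_j)^2}{1+x_j^\top W_t^{-1}x_j},$$
and set $W_{t+1}=W_t+x_{j_t}x_{j_t}^\top$.
4. Output $(d\pi+\sum_te_{j_t})/(d+s)$.

When $\log n>d$, we first restrict the candidates to at most $5^d$ market points, as described in Appendix D.

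> **Theorem 4.** In every market:
>
> (a) For $0<\delta<1$, Step 2 is $(\varepsilon,\delta)$-private. With a suitable $s$, its ratio is at most
> $$1+C\,\frac{d(\Lambda\log(2/\delta))^{1/4}}{\sqrt{\varepsilon m}}.$$
> (b) Algorithm 1 is $(\varepsilon,0)$-private and takes polynomial time given standard position. Its ratio is at most
> $$\min\Big\{2d,\ 32+Cd\sqrt{\frac{\Lambda}{\varepsilon m}}\Big\}.$$

By Theorem 1, Algorithm 1 is within $O(\sqrt\Lambda)$ of the best private ratio in each individual market. For the markets of Theorem 2 with $\delta\le\varepsilon/n$, it is optimal up to a constant for every $m$.

Let $m^*(\alpha)$ be the least $m_0$ such that $R\le\alpha$ for every $n$-point market in $\mathbb R^d$ and all $m\ge m_0$.

> **Corollary 5.** Let $d\ge d_0$, $n\ge d^{3/2}$ and $0\le\delta\le(\varepsilon/d)^2$. Then
> $$m^*(40)=\Theta\Big(\frac{d^2\sqrt{\Lambda\lambda}}{\varepsilon}\Big).$$
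> If also $\delta\ge e^{-10\Lambda}$, then, uniformly in $0<\gamma\le1$,
> $$m^*(1+\gamma)=\Theta\Big(\frac{d^2\sqrt{\Lambda\lambda}}{\varepsilon\gamma^2}\Big).$$

## 5 Discussion

Private acquisition can compete with targeted acquisition on every batch only if the batch is large. Under pure privacy, the threshold is of order $d^2\log n/\varepsilon$ for $d^{3/2}\le n\le e^d$, and $d^3/\varepsilon$ beyond that. A hospital that pools enough patients can retain the benefit of DAVED. A single patient, in the worst case, improves on ignoring the query by only a constant factor.

**Limitations.** The lower bounds concern worst-case batches, which contain one common query and a minority of rare ones. Our constants are not optimized, and we report no experiments. We treat sellers' features as public. Three questions remain open:

- the sharp $1+\gamma$ rate under pure privacy;
- an efficient algorithm with the guarantee of Theorem 4(a);
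- the gap between $\Gamma^{4/5}$ and $\Gamma$ when $\Gamma\gg1$ and $\lambda\ll\Lambda$.

## A Proof of Theorem 1

By (1), $\ell$ is nonincreasing in $M$ and homogeneous of degree $-1$ in $M$. For every vector $u$ with $\langle u,q\rangle\ne0$ and every orthogonal projection $P$,

$$
\ell(M,q)\ge\frac{\langle u,q\rangle^2}{u^\top Mu},\qquad \ell(M,q)\ge\ell(PMP,Pq). \tag{4}
$$

Iterating the definition of privacy shows that, if $Q$ and $Q'$ differ in at most $k$ entries,

$$
\Pr[\mathcal A(Q)\in E]\le e^{k\varepsilon}\big(\Pr[\mathcal A(Q')\in E]+\delta/\varepsilon\big). \tag{5}
$$

**Lower bound.** Use standard position. Fix $a$ in the support of $\pi$, and let $\Pi=I-aa^\top$. Let $\bar M\succeq0$ have trace at most one. For $h\sim\pi$, Markov's inequality and (2) give

$$
\Pr[\langle a,h\rangle^2>1/2]\le2/d,\qquad \Pr[h^\top\Pi\bar M\Pi h>100/d]\le1/100.
$$

Outside these events, (4) with $u=\Pi h$ gives $\ell(\bar M,\Pi h)\ge d/400$. Lemma A.2 below, with $\nu=\pi$ and $\alpha=1/50$, proves the bound.

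**Tightness.** For the basis market, Cauchy–Schwarz gives $\ell^*(q)=\|q\|_1^2$. It also gives $\mathrm{OPT}=A^2$, where $A=\sum_k\sqrt{\mu_k}\ge1$ and $\mu_k=\frac1m\sum_iq_{ik}^2$.

The vector $\mu$ has $\ell_1$-sensitivity at most $2/m$. Adding independent Laplace variables $Z_k$ of scale $\eta=2/(\varepsilon m)$ is therefore $(\varepsilon,0)$-private. Set $a_k=(\mu_k+Z_k)_++\eta$ and $w_k\propto\sqrt{a_k}$. The loss is $S_1S_2$, where $S_1=\sum_k\mu_k/\sqrt{a_k}$ and $S_2=\sum_k\sqrt{a_k}$.

Let $\xi_k=|Z_k|/\eta$, which has mean one. Since $\eta\le a_k\le\mu_k+\eta(1+\xi_k)$ and $\mu_k\le a_k+\eta\xi_k$,

$$
S_2\le A+\sqrt\eta\sum_k\sqrt{1+\xi_k},\qquad S_1\le S_2+\sqrt\eta\sum_k\xi_k,\qquad S_1\le\sum_k\sqrt{\mu_k(1+\xi_k)}.
$$

The first inequality gives $S_1S_2\le AS_1+S_1\sqrt\eta\sum_k\sqrt{1+\xi_k}$. Bound the first term using the first two inequalities, and the second term using the third. This gives

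$$
\mathbb E S_1S_2\le A^2+(\sqrt2+1)Ad\sqrt\eta+2Ad\sqrt\eta\le A^2(1+5d\sqrt\eta).
$$

Together with $R\le d$, this proves tightness. ∎

### A.1 Supporting Lemmas

Assume that all $\|x_j\|\le1$. Fix a unit vector $a\in X$, and let $\Pi=I-aa^\top$. For a design $w$, put $\varphi=\operatorname{tr}\Pi M(w)\Pi$ and $\bar M(w)=\Pi M(w)\Pi/\varphi$, with $\bar M(w)=0$ if $\varphi=0$.

Padding a database with a fixed record is a standard device [12]. Here the padding also competes with the other queries for the budget.

**Lemma A.1.** Let $H=(h_1,\dots,h_N)$ be a random list of normalized queries. Let $1\le\rho\le D/4$ and $N\rho\le m$. Suppose that $\mathbb E\,\mathrm{OPT}(H)\le\rho$, and that every $(\varepsilon,\delta)$-private mechanism $H\mapsto w$ satisfies

$$
\mathbb E\,\frac1N\sum_i\sqrt{\ell(\bar M(w),\Pi h_i)}\ge\sqrt D. \tag{6}
$$

Then

$$
R-1\ge\frac12\sqrt{\frac{ND}m}+\frac{ND}{16m}. \tag{7}
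$$

*Proof.* Let $p=N/m$, and form $Q$ by adding $m-N$ copies of $a$ to $H$. Spending a share $1-t$ on $a$ and a share $t$ on an optimal design for $H$ gives

$$
\mathbb E\,\mathrm{OPT}(Q)\le\inf_{0<t<1}\Big(\frac{1-p}{1-t}+\frac{p\rho}t\Big)=\big(\sqrt{1-p}+\sqrt{p\rho}\big)^2.
$$

Consider any design with finite loss, and write $M=M(w)$. Since $a^\top Ma\le1-\varphi$, (4) gives $\ell(M,a)\ge1/(1-\varphi)$ and $\varphi\,\ell(M,h_i)\ge\ell(\bar M(w),\Pi h_i)$. Cauchy–Schwarz with weights $1-\varphi$ and $\varphi$, followed by concavity of the square root, yields

$$
\sqrt{\mathcal L(w;Q)}\ge\sqrt{1-p}+\frac{\sqrt p}N\sum_i\sqrt{\ell(\bar M(w),\Pi h_i)}.
$$

This also holds when the loss is infinite. A mechanism private in $Q$ is private in $H$, so (6) and Jensen's inequality give $\mathbb E\mathcal L\ge(\sqrt{1-p}+\sqrt{pD})^2$. Since $p\rho\le1$ and $\rho\le D/4$,

$$
\sqrt R\ge1+\frac{\sqrt{pD}-\sqrt{p\rho}}{\sqrt{1-p}+\sqrt{p\rho}}\ge1+\frac{\sqrt{pD}}4.\qquad∎
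$$

The next lemma is an averaged form of the packing argument [13].

**Lemma A.2.** Let $\alpha>0$, and let $\nu$ be a distribution on unit vectors of $X$. Suppose that

$$
\nu\{h:\ell(\bar M,\Pi h)<d/400\}\le\alpha
$$

for every $\bar M\succeq0$ of trace at most one. If $d\ge6400$ and $\beta:=\alpha+\delta/\varepsilon\le1/25$, then

$$
R-1\ge c\min\big\{d,\ d\sqrt{\log(1/\beta)/(\varepsilon m)}\big\}.
$$

*Proof.* Set

$$
D=\frac d{1600},\qquad k=\min\Big\{m,\Big\lfloor\frac1\varepsilon\log\frac1{2\beta}\Big\rfloor\Big\},\qquad s=\big\lfloor\min\{D/4,\sqrt{m/k}\}\big\rfloor\ge1.
$$

Let $H$ consist of $s$ independent draws from $\nu$, each repeated $k$ times. The uniform design on the draws gives $\mathrm{OPT}(H)\le s$. Take $\rho=s$, so that $N\rho=s^2k\le m$.

Fix one draw $h$. If we replace its $k$ copies by copies of a fresh draw, the output becomes independent of $h$. Apply (5) conditionally on all the draws, and then average. For the original output $w$, we get

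$$
\Pr[\ell(\bar M(w),\Pi h)<d/400]\le e^{k\varepsilon}\beta\le1/2.
$$

This proves (6). If $D/4\le\sqrt{m/k}$, the first term of (7) is at least $cd\sqrt{k/m}$. Otherwise the second term is. Finally, $k\ge\min\{m,c\log(1/\beta)/\varepsilon\}$. ∎

## B Proof of Theorem 2

We show that no design serves $d-1$ random market points well at once. Write $x_j=g_j/\|g_j\|$ with $g_j$ standard Gaussian. Set

$$
a=x_1,\qquad \Pi=I-aa^\top,\qquad b=d-1,\qquad n'=\min\{n-1,\lfloor e^{b/64}\rfloor\}.
$$

Let $\nu$ be uniform on $x_2,\dots,x_{n'+1}$. For a set $T$ of $b$ of these indices, let $G_T$ have columns $\Pi g_j$, $j\in T$. Given $a$, this is a standard Gaussian $b\times b$ matrix in coordinates on $a^\perp$.

Write $\|\cdot\|_*$ for the nuclear norm. Hölder's inequality on the singular values gives

$$
b^2=\mathbb E\operatorname{tr}G_T^\top G_T\le(\mathbb E\|G_T\|_*)^{2/3}\big(\mathbb E\operatorname{tr}(G_T^\top G_T)^2\big)^{1/3}.
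$$

The last expectation equals $b^2(2b+1)\le3b^3$. Hence $\mathbb E\|G_T\|_*\ge b^{3/2}/\sqrt3$. The nuclear norm is $\sqrt b$-Lipschitz in the Frobenius norm, so Gaussian concentration gives

$$
\Pr[\|G_T\|_*<b^{3/2}/4]\le e^{-b^2/32}.
$$

There are at most $e^{b^2/64}$ sets $T$. Also $\Pr[\|g_j\|>2\sqrt d]\le e^{-d/2}$. With probability at least $1-e^{-cd}$, therefore, $\|G_T\|_*\ge b^{3/2}/4$ for all $T$, and $\|g_j\|\le2\sqrt d$ for all $n'$ indices. Assume this event.

Fix $T$ and $\bar M\succeq0$ of trace at most one. Let $u_j$, $j\in T$, be the orthonormal columns of the polar factor of $G_T$. Substituting $\|G_T\|_*u_j$ in (1) and summing gives $\sum_{j\in T}\ell(\bar M,\Pi g_j)\ge\|G_T\|_*^2$. Thus

$$
\max_{j\in T}\ell(\bar M,\Pi x_j)\ge\frac{b^2}{64d}\ge\frac d{100}.
$$

Fewer than $b$ indices can therefore have $\ell(\bar M,\Pi x_j)<d/400$, so Lemma A.2 applies with $\alpha=d/n'$. For $n\ge d^{3/2}$ and large $d$, we have $\alpha\le\min\{1/50,e^{-\Lambda/100}\}$. Hence $\beta\le\min\{1/25,2e^{-\lambda/100}\}$, which gives $\log(1/\beta)\ge\lambda/200$. ∎

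## C Proof of Theorem 3

The proof uses fingerprinting [12] in its integration-by-parts form [3, 15]. Repeating records to gain the dependence on $\delta$ is due to Steinke and Ullman [14]. Related lower bounds for subspace estimation appear in [2, 4]. We need a version with no logarithmic loss, in which the output subspace may be much larger than the hidden one.

**Parameters.** Set

$$
b=\lfloor\Lambda/5\rfloor,\qquad \tau_*=\min\{10^{-6},\Gamma^{-4/5}\},\qquad r=\lfloor\tau_*b\rfloor.
$$

For large $d$, we have $b\ge\Lambda/10$ and $\lambda\ge\min\{\Lambda,2\log d\}\ge\max\{2,2\log b\}$.

If $r<10^{14}\lambda$, then $\lambda/\Lambda\ge c\tau_*$. Theorem 2 then gives a market with

$$
R-1\ge c\min\{d,\Gamma(\lambda/\Lambda)^{1/4}\}\ge c'\min\{d,\Gamma,\Gamma^{4/5}\}.
$$

So assume $r\ge10^{14}\lambda$, and put

$$
\tau=\frac rb\in[\tau_*/2,\tau_*],\qquad J=\Big\lfloor\frac{d-1}b\Big\rfloor,\qquad K=\Big\lfloor\frac{r^{3/2}}{400\sqrt\lambda}\Big\rfloor,\qquad k=\Big\lfloor\frac\lambda{2\varepsilon}\Big\rfloor.
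$$

Then $Jb\ge d/2$, $K\ge10^4r$ and $k\ge1$.

**The market.** Choose $J$ disjoint blocks of $b$ coordinates. In each block, include a $1/2$-net of the unit sphere with at most $5^b$ points. Include the remaining basis vectors, and call one of them $a$. This uses at most $d5^b\le dn^{1/3}\le n$ points. Add duplicates to reach $n$.

The convex hull of each net contains the ball of radius $1/2$ in its block. Cauchy–Schwarz gives

$$
y=\sum_j\beta_jx_j,\quad \sum_j|\beta_j|\le2\quad\Longrightarrow\quad yy^\top\preceq4M(w)\ \text{ for }w_j\propto|\beta_j|. \tag{8}
$$

Hence $\|y\|^2\le\ell^*(y)\le4\|y\|^2$ for every $y$ in a block. By spectral decomposition, each block-diagonal positive semidefinite matrix on these blocks with trace at most one is dominated by some $4M(w)$.

**The queries.** Independently in each block, draw a Haar orthogonal matrix $(U_1,U_2)$, where $U_1$ has $r$ columns. Draw

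$$
y_i=U_1g_i+\tau U_2g_i',\qquad i=1,\dots,K,
$$

with independent standard Gaussian vectors $g_i\in\mathbb R^r$ and $g_i'\in\mathbb R^{b-r}$. Let $H$ contain $k$ copies of each $h_i=y_i/\sqrt{\ell^*(y_i)}$, so that $N=JKk$.

The direct sum of the matrices $(U_1U_1^\top+\tau U_2U_2^\top)/(2rJ)$ has trace at most one. The corresponding design gives

$$
\mathbb E\,\mathrm{OPT}(H)\le8rJ\,\mathbb E\Big[1+\tau\frac{\|g_1'\|^2}{\|g_1\|^2}\Big]=8rJ\Big(1+\frac{\tau(b-r)}{r-2}\Big)\le24\tau d=:\rho.
$$

Put $D=d/3200$. Then $1\le\rho\le D/4$, and

$$
N\rho\le\tau^{5/2}\Gamma^2m\le m,\qquad ND/m\ge c\tau^{3/2}\Gamma^2. \tag{9}
$$

**A private design misses these queries.** Fix a private mechanism $H\mapsto w$. In each block, compress $\bar M(w)$ to the block, and let $P$ project onto the eigenspaces with eigenvalue above $200/d$. The ranks sum to at most $d/200$. The average of $\operatorname{tr}P/b$ over the blocks is therefore at most $0.01$.

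Applying (4) with $u=(I-P)y_i$ gives

$$
\sqrt{\ell(\bar M(w),\Pi h_i)}\ge\sqrt{d/800}\,\Big(1-\frac{\|Py_i\|}{\|y_i\|}\Big). \tag{10}
$$

With $z_i=g_i/\|g_i\|$,

$$
\frac{\|Py_i\|}{\|y_i\|}\le\|PU_1z_i\|+\tau\frac{\|g_i'\|}{\|g_i\|}.
$$

The last term has mean at most $\sqrt{2\tau}\le0.01$. Let $F=U_1U_1^\top$. Since $\|U_1^\top PU_1\|_F\le\sqrt r$,

$$
\mathbb E\,\frac1K\sum_i\|PU_1z_i\|^2\le\frac{\mathbb E\operatorname{tr}PF}r+\sqrt r\;\mathbb E\Big\|\frac1K\sum_iz_iz_i^\top-\frac Ir\Big\|_F\le\frac{\mathbb E\operatorname{tr}PF}r+\sqrt{\frac rK}.
$$

By Lemma C.1 below, the average of this bound over the blocks is at most $0.03$. The overall mean of $\|Py_i\|/\|y_i\|$ is thus at most $\sqrt{0.03}+0.01<1/2$. So (10) implies (6).

Now apply Lemma A.1 and (9). If $\tau_*=10^{-6}$, the first term of (7) is at least $c\Gamma$. Otherwise the second term is at least $c\Gamma^{4/5}$. ∎

### C.1 Supporting Lemma

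**Lemma C.1.** In each block, $\mathbb E\operatorname{tr}(PF)/r\le\mathbb E\operatorname{tr}(P)/b+0.01$.

*Proof.* Put $S=\sum_iy_iy_i^\top$ and $\kappa=\tau^{-2}-1$. Given $F$, each $y_i$ has inverse covariance $\tau^{-2}I-\kappa F$.

Condition on the vectors $y$ in all blocks and on the mechanism's randomness. Then $P$ and $S$ are fixed. The projection $F$ has density proportional to $\exp(\kappa\operatorname{tr}(SF)/2)$ with respect to the invariant measure on rank-$r$ projections.

Let $\Omega$ be skew-symmetric. The flow $F\mapsto e^{t\Omega}Fe^{-t\Omega}$ preserves the invariant measure and has derivative $[\Omega,F]$. The derivative of $\operatorname{tr}(P[\Omega,F])\exp(\kappa\operatorname{tr}(SF)/2)$ along this flow therefore integrates to zero:

$$
\mathbb E\Big[\operatorname{tr}\big(P[\Omega,[\Omega,F]]\big)+\frac\kappa2\operatorname{tr}(P[\Omega,F])\operatorname{tr}(S[\Omega,F])\Big]=0. \tag{11}
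$$

Sum over $\Omega=e_je_l^\top-e_le_j^\top$ with $j<l$. The integrand is a quadratic form in $\Omega$, so its sum does not depend on the orthonormal basis. We may evaluate it in a basis where $F$ projects onto the first $r$ coordinates. Only pairs $j\le r<l$ contribute, and for these

$$
[\Omega,F]=-(e_je_l^\top+e_le_j^\top),\qquad[\Omega,[\Omega,F]]=2(e_le_l^\top-e_je_j^\top).
$$

The two terms in (11) sum to $2(r\operatorname{tr}P-b\operatorname{tr}PF)$ and $2\kappa\operatorname{tr}(FP(I-F)S)$, respectively. Hence

$$
\mathbb E[b\operatorname{tr}PF-r\operatorname{tr}P]=\kappa\tau\sum_i\mathbb ET_i,\qquad T_i=g_i^\top U_1^\top PU_2g_i'. \tag{12}
$$

Replace the $k$ copies of $h_i$ by copies of a fresh query drawn with the same $U_1,U_2$. Let $P'$ be the resulting projection. The matrix $A=U_1^\top P'U_2$ is independent of $(g_i,g_i')$. It has rank at most $r$ and operator norm at most one. For $0\le t\le1/2$,

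$$
\mathbb E e^{tg_i^\top Ag_i'}\le(1-t^2)^{-r/2}\le e^{rt^2}.
$$

Taking $t=\sqrt{\lambda/r}$ gives $\Pr[g_i^\top Ag_i'>2\sqrt{r\lambda}]\le e^{-\lambda}$. Apply (5) conditionally on all rotations and Gaussian vectors, and then average:

$$
\Pr[T_i>2\sqrt{r\lambda}]\le e^{\lambda/2}(e^{-\lambda}+\delta/\varepsilon)\le2e^{-\lambda/2}\le2/b.
$$

Also $\mathbb ET_i^2\le\mathbb E\|g_i\|^2\|g_i'\|^2\le rb$. Cauchy–Schwarz now gives $\mathbb ET_i\le2\sqrt{r\lambda}+\sqrt{2r}\le4\sqrt{r\lambda}$.

Divide (12) by $br$ and use $\kappa\tau\le b/r$. The right side is at most $4K\sqrt{r\lambda}/r^2\le0.01$. ∎

## D Proofs of Theorem 4 and Corollary 5

Let $w^*$ be an optimal design for $Q$.

**Theorem 4(a).** We use the Gaussian mechanism [16, Theorem A.1]. For $\varepsilon'<1$ and a statistic of Euclidean sensitivity $\Delta$, adding Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon'$ is $(\varepsilon',\delta)$-private. Privacy follows with $\Delta=2/m$ and $\varepsilon'=\varepsilon/2$.

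Let $\eta$ be the maximum of $|\operatorname{tr}(\sigma_0GP)|/\operatorname{tr}P$ over nonzero orthogonal projections $P$ onto spans of market points. First, $\mathbb E\eta\le\sigma_0\mathbb E\|G\|_{\rm op}\le2\sigma_0\sqrt d$. Second, there are at most $n^r$ such projections of rank $r$, and for each of them $\operatorname{tr}(GP)\sim N(0,r)$. For $t\ge2\sqrt{\log n}$,

$$
\Pr[\eta>\sigma_0t]\le\sum_{r\ge1}2n^re^{-rt^2/2}\le4e^{-t^2/4}.
$$

Together these bounds give $\mathbb E\eta\le\bar\eta:=C\sigma_0\sqrt\Lambda$.

Put $A(v)=I-(I+M(v))^{-1}$. Lemma D.1 below shows that, simultaneously for all designs $u$,

$$
|\operatorname{tr}(\sigma_0GA(su))|\le\eta\operatorname{tr}A(su)\le\eta\min\{s,d\}.
$$

Up to the constant $\operatorname{tr}(\sigma_0G)$, this bounds the difference between the objective of Step 2 and $\mathcal L(w(u);Q)/(d+s)$. Comparing the minimizer $\hat u$ with $w^*$ gives

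$$
\mathcal L(w(\hat u);Q)\le\mathcal L(w(w^*);Q)+2\eta(d+s)\min\{s,d\}\le(1+d/s)\,\mathrm{OPT}+4\eta ds.
$$

Choose $s=1/(2\sqrt{\bar\eta})$. Since $\mathrm{OPT}\ge1$, the expected ratio is at most $1+4d\sqrt{\bar\eta}$, as claimed. ∎

**Theorem 4(b), privacy.** This is the argument of [11]. Let $p=\varepsilon/3$. Fix an index $i$, the subsample of the other indices, and a sequence $(j_0,\dots,j_{s-1})$. Let $P_0$ be the probability of this sequence when $i\notin\mathcal I$.

By the Sherman–Morrison formula, query $i$ contributes a total of $q_i^\top(I-W_s^{-1})q_i\le1$ to the selected scores. Including it cannot decrease any normalizing constant. The sequence therefore has probability at most $2P_0$ when $i\in\mathcal I$.

Whatever $q_i$ is, the overall probability lies in $[(1-p)P_0,(1+p)P_0]$. Since $(1+p)/(1-p)\le e^\varepsilon$, the algorithm is private.

**Theorem 4(b), accuracy.** The output has information matrix $W_s/(d+s)\succeq I/(2d)$, so its loss is at most $2d$. This settles the case $s=0$. For $s\ge1$, define

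$$
\Phi_t=\frac1{pm}\,\mathbb E\sum_{i\in\mathcal I}q_i^\top W_t^{-1}q_i,\qquad \zeta=\frac{\log_2n}{pm}.
$$

The distribution of $j_t$ has entropy at most $\log_2n$ bits, so its expected score is at least $\max_jG_t(j)-\log_2n$. Each denominator in $G_t$ is at most two. Bounded initial leverage plays the same role in the non-private analysis of [8].

Put $u_i=W_t^{-1}q_i$. Average the scores over $j\sim w^*$, and substitute $u_i/\gamma$ in (1). For any $\gamma>0$,

$$
\max_jG_t(j)\ge\frac12\sum_{i\in\mathcal I}u_i^\top M(w^*)u_i\ge\sum_{i\in\mathcal I}\Big(\gamma\,q_i^\top W_t^{-1}q_i-\frac{\gamma^2}2\ell(M(w^*),q_i)\Big).
$$

Therefore $\Phi_{t+1}\le(1-\gamma)\Phi_t+\gamma^2\mathrm{OPT}/2+\zeta$. Take $\gamma=2/(t+2)$, multiply by $(t+1)(t+2)$ and telescope:

$$
\Phi_s\le\frac{2\,\mathrm{OPT}}{s+1}+s\zeta.
$$

It remains to pass from the subsample to all queries. For a fixed sequence of selections, $z_i=q_i^\top W_s^{-1}q_i$ lies in $[0,1]$. Since $1-e^{-z}\ge z/2$ on this interval,

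$$
\mathbb E_{\mathcal I}\exp\Big(\frac p2\sum_{i=1}^mz_i-\sum_{i\in\mathcal I}z_i\Big)\le1.
$$

By Jensen's inequality, the expected maximum of the exponent over all $n^s$ sequences is at most $s\log n$. For the selected sequence, it follows that $\mathbb E\frac1m\sum_iz_i\le2\Phi_s+2s\zeta$. Thus

$$
\mathbb E\mathcal L\le\frac{8d\,\mathrm{OPT}}{s+1}+8ds\zeta\le\Big(8+43d\sqrt{\frac{\log n}{\varepsilon m}}\Big)\mathrm{OPT}. \tag{13}
$$

If $\log n>d$, let $\mathcal K=\operatorname{conv}(\pm X)$. Greedily choose a maximal subset $X'\subseteq X$ whose pairwise distances exceed $1/2$ in the norm with unit ball $\mathcal K$. Each distance is the value of a linear program. Comparing volumes gives $|X'|\le5^d$.

With $\mathcal K'=\operatorname{conv}(\pm X')$, maximality gives $\mathcal K\subseteq\mathcal K'+\mathcal K/2$. Comparing support functions gives $\mathcal K\subseteq2\mathcal K'$. By (8), some design on $X'$ has loss at most $4\,\mathrm{OPT}$.

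Run Algorithm 1 with candidates $X'$, with $|X'|$ in place of $n$, and with the same $\pi$. Then (13) holds with $4\,\mathrm{OPT}$ in place of $\mathrm{OPT}$ and $d\log5$ in place of $\log n$. ∎

**Corollary 5.** Suppose that every market has $R\le\alpha$, where $1<\alpha\le40$. For large $d$, Theorem 3 forces $\Gamma\le C(\alpha-1)$. This gives both lower bounds.

The condition $\delta\le(\varepsilon/d)^2$ implies $\log(2/\delta)\le2\log(\varepsilon/\delta)$. If $\delta\ge e^{-10\Lambda}$, then $\log(2/\delta)\le11\lambda$, and Theorem 4(a) gives $R\le1+C\Gamma$. Otherwise $\lambda=\Lambda$, and Theorem 4(b) gives $R\le32+C\Gamma$. These are the upper bounds. ∎

### D.1 Supporting Lemma

The following identity for determinantal sampling is known [17]. We include a proof for completeness.

**Lemma D.1.** For $v\in\mathbb R_+^n$, the matrix $I-(I+M(v))^{-1}$ is a convex combination of the orthogonal projections $P_T$ onto $\operatorname{span}\{x_j:j\in T\}$, where $T\subseteq[n]$.

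*Proof.* Write $M=M(v)$. Let $D_T$ be the Gram determinant of $(\sqrt{v_j}x_j)_{j\in T}$, with $D_\emptyset=1$. Expansion in principal minors gives $\sum_TD_T=\det(I+M)$. Apply the same expansion after appending a vector $z$, and subtract:

$$
\sum_TD_T\,z^\top(I-P_T)z=\det(I+M+zz^\top)-\det(I+M)=\det(I+M)\,z^\top(I+M)^{-1}z.
$$

This holds for all $z$, so the weights $D_T/\det(I+M)$ give the claim. ∎

## E From Designs to Prediction Error

Suppose item $j$ costs $c_j>0$. Each purchase of it returns $\sqrt{c_j}\langle\theta,x_j\rangle$ plus independent $N(0,\sigma^2)$ noise. Consider any protocol that spends at most $B$ and whose list of purchases is $(\varepsilon,\delta)$-private in $Q$ for every $\theta$. It may choose purchases after seeing earlier labels, and its predictions $\hat y_i$ need not be private. We claim that

$$
\sup_{\theta\in\mathbb R^d,\;Q}\ \frac{\mathbb E\frac1m\sum_i(\hat y_i-\langle\theta,q_i\rangle)^2}{\sigma^2\,\mathrm{OPT}(Q)/B}\ge R.
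$$

The denominator is the error that non-private least squares attains asymptotically as $B\to\infty$, when repeated purchases are allowed.

*Proof.* Use standard position. For $t>0$, give $\theta$ the prior $N(0,\frac{\sigma^2}{Bt}I)$. Let $w$ record the spending shares, with any unspent share assigned to item 1. Given the transcript, $\theta$ is Gaussian with covariance at least $\frac{\sigma^2}B(M(w)+tI)^{-1}$.

Set $w'=(w+td\pi)/(1+td)$. Then $M(w)+tI=(1+td)M(w')$, so the Bayes error is at least

$$
\frac{\sigma^2}{B(1+td)}\,\mathbb E\,\mathcal L(w';Q).
$$

Averaging over $\theta$ preserves privacy, so $Q\mapsto w'$ is a private mechanism. The supremum is therefore at least $R/(1+td)$. Let $t\downarrow0$. ∎
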